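# Inapproximability of the Minimum Parametrization Number for Quadratic Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual parametrization replaces a strictly convex quadratic semi-infinite program in $n$ variables by a finite problem with $k$ movable index points. Under the Slater condition, the least $k$ that closes the duality gap satisfies $k^*\le n$. We prove that, for every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $k^*\le n^\varepsilon$ from $k^*=n$. This holds for finite index sets, and for one polynomial constraint on an interval when the degree is part of the input. For a normalized class of problems, a greedy choice of $k$ points gives a gap of at most $1/(2k)$. We show that, unless P = NP, no polynomial algorithm guarantees the gap $k^{-1-\varepsilon}$ on this class, even when $k^*\le k^\varepsilon$. Both results come from a deterministic reduction showing that the sparsest solution of $n$ linear equations, over any field, is NP-hard to approximate within $n^{1-\varepsilon}$.

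**Key words:** Semi-infinite programming; Dual parametrization; Global optimization; Sparse solutions; Hardness of approximation

## 1. Introduction

We study the quadratic semi-infinite programming (SIP) problem

PROBLEM (P).

$$\min\ f(x)=\tfrac12x^TQx+p^Tx\quad\text{subject to}\quad A(y)x\le b(y)\ \text{ for } y\in Y. \tag{1}$$

Here $x\in R^n$, the matrix $Q$ is symmetric and positive definite, $Y$ is compact, and $A:Y\to R^{m\times n}$ and $b:Y\to R^m$ are continuous.

The dual variable of problem (P) is a measure on $Y$. The dual parametrization method of Liu, Teo and Ito [11, 14] restricts this measure to $k$ points and optimizes their positions and weights. The least $k$ for which nothing is lost is the minimum parametrization number $k^*$. Liu and Teo [13] proved that $k^*\le n$ for every $m$, and gave an adaptive algorithm designed to work with few index points. They singled out two difficulties: identifying a suitable $k$, and solving the resulting nonconvex problem globally.

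Since $k^*$ may be far smaller than $n$, one would like a method whose number of points is governed by $k^*$, perhaps with a generous allowance such as $(k^*)^{100}$. We show that no polynomial method of this kind exists unless P = NP. More precisely, fix $\varepsilon\in(0,1/2)$.

* It is NP-hard to distinguish $k^*\le n^\varepsilon$ from $k^*=n$, either for finite $Y$ or for polynomial data of unrestricted degree on $[0,1]$ (Theorem 4.1).
* For finite $Y$, the dual with $n$ points can be solved globally in polynomial time. With $n-1$ points this is NP-hard, even under the promise $k^*\le n^\varepsilon$ (Corollary 4.1).
* For normalized data, the classical gap $O(1/k)$ cannot be improved to $k^{-1-\varepsilon}$ in polynomial time unless P = NP, even under the promise $k^*\le k^\varepsilon$ (Theorem 4.2).

The closest earlier results concern sparse solutions of linear equations. Finding a sparsest solution is NP-hard [16]. The work of Arora, Babai, Stern and Sweedyk [2] and of Amaldi and Kann [1] excludes every constant approximation factor unless P = NP, and factors $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. Foster, Karloff and Thaler [9] obtained factors of the latter type when a residual is allowed. For the related closest vector problem, Dinur, Kindler, Raz and Safra [7] proved NP-hardness within $n^{c/\log\log n}$. All these factors are $n^{o(1)}$. Theorem 3.1 below gives $n^{1-\varepsilon}$, where $n$ is the number of equations. This exponent is optimal, because a basic solution achieves the factor $n$.

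We also recall a 2026 announcement by OpenAI of polynomial factors with small exponents for the closest vector and binary decoding problems, based on power sums in characteristic two. We have not consulted that work or any sequels to it. We do not use it, and claim no priority for polynomial factors over finite fields.

The $O(1/k)$ bound is Maurey's approximate version of Carathéodory's theorem [17]. It is known to be sharp on examples that have no good sparse representation [15]. In Theorem 4.2 an exact and much sparser representation is promised to exist.

Our reduction follows the outline of [7]: signed local tables, reconstruction of a global object from sparse tables, and a recursion that shortens the labels. In that scheme, each of about $\log\log n$ rounds multiplies the number of tables by a power of the sparsity bound. We avoid this cost by building the tables from the lossless expanders of Guruswami, Umans and Vadhan [10]. The main new step is Theorem 2.1, which reconstructs a sparse measure from its projections even when there are far fewer projections than atoms. The PCP theorem is not needed.

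Section 2 introduces the parametrized dual and proves the reconstruction theorem. The reduction is given in Section 3 and applied to problem (P) in Section 4. Section 5 comments on the scope of the results.

## 2. Dual parametrization and sparse measures

All computational statements refer to rational data written in binary. Polynomials are given by their full lists of coefficients, and logarithms are to base two.

ASSUMPTION 1 (Slater condition). Some $x_0\in R^n$ satisfies $A(y)x_0<b(y)$ for every $y\in Y$.

Let $x^*$ be the solution of problem (P). The parametrized dual is

PROBLEM ($P'_k$).

$$\begin{aligned}\min\ \ &\tfrac12x^TQx+\sum_{i=1}^k b(y_i)^T\lambda_i\\ \text{s.t.}\ \ &Qx+p+\sum_{i=1}^kA(y_i)^T\lambda_i=0,\qquad \lambda_i\ge0,\quad y_i\in Y.\end{aligned} \tag{2}$$

By weak duality, every feasible point has value at least $-f(x^*)$. We call the excess its *gap*. The number $k^*$ is the least $k$ for which some feasible point has zero gap.

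We use the next two results without proof.

LEMMA 2.1 ([13, Theorem 2.1]). *Under Assumption 1, $k^*\le n$.*

LEMMA 2.2 ([10, Theorem 3.3]). *Let $q$ be a power of two, let $\nu,g,h$ be positive integers, and let $E$ be an irreducible polynomial of degree $\nu$ over $\mathbb F_q$. For $\sigma\in\mathbb F_q$ and a polynomial $P$ of degree less than $\nu$, put*

$$\Gamma_\sigma(P)=\big((P^{h^i}\bmod E)(\sigma)\big)_{i=0}^{g-1}\in\mathbb F_q^g .$$

*Then every set $Z$ of at most $h^g$ such polynomials satisfies*

$$\mathbb E_\sigma|\Gamma_\sigma(Z)|\ge(1-\eta)|Z|,\qquad \eta=\nu gh/q. \tag{3}$$

Here and below, $\mathbb E$ averages over independent uniform *seeds* $\sigma,\sigma',\tau,\ldots\in\mathbb F_q$. The required fields and irreducible polynomials can be constructed in deterministic polynomial time [18].

The link between $k^*$ and linear equations is as follows.

LEMMA 2.3. *Let $c,c_1,\dots,c_J$ be rational vectors in $R^n$. Suppose that $c\in\operatorname{cone}\{c_j\}$ and that some $\bar x$ satisfies $c_j^T\bar x<0$ for all $j$. Put $m=1$, $Q=I$, $p=-c$, and take either*

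*(i) $Y=\{1,\dots,J\}$, $A(j)=c_j^T$ and $b=0$; or*

*(ii) $Y=[0,1]$, $A$ the interpolation polynomial with $A(j/J)=c_j^T$, and $b(y)=\prod_{j=1}^J(y-j/J)^2$.*

*Then Assumption 1 holds, $x^*=0$, and $k^*$ is the least number of vectors $c_j$ whose cone contains $c$.*

*Proof.* In case (i), $\bar x$ is a Slater point. In case (ii), $A(y)\bar x<0$ on a neighbourhood of the interpolation nodes, and $b$ has a positive lower bound outside it. Hence a small positive multiple of $\bar x$ is a Slater point.

In both cases $b\ge0$, so $x=0$ is feasible for (P), with value zero. A feasible point of (2) has value zero exactly when $x=0$ and every point of positive weight is a zero of $b$. Such points correspond to nonnegative representations of $c$ by the $c_j$. One exists, so the assertions follow from weak duality. □

Both instances can be written down in polynomial time.

We now turn to signed measures. Fix a field $\mathbb K$ with an absolute value. The main case is $R$ with its usual absolute value. Any field may be used with the trivial absolute value, which equals one on all nonzero elements.

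A *measure* on a finite set is a $\mathbb K$-valued function $z$ on that set. Its *atoms* are the points where it is nonzero. The *mass* of a subset is the sum of $|z(X)|$ over the subset, and $\|z\|$ is the total mass. The image of $z$ under a map $\varphi$ is

$$(\varphi_*z)(X')=\sum_{\varphi(X)=X'}z(X).$$

This operation is linear and increases neither the norm nor the number of atoms. The triangle inequality gives

$$\|\varphi_*z-\psi_*z\|\le2\mu\quad\text{if }\varphi=\psi\text{ outside a set of mass }\mu, \tag{4}$$

$$\|\varphi_*z\|\ge\|z\|-2\mu\quad\text{if }\varphi\text{ is injective outside a set of mass }\mu. \tag{5}$$

The next lemma applies to tuples an ordering argument from sparse recovery [4].

LEMMA 2.4. *In the setting of Lemma 2.2, let at most $h^g$ distinct $t$-tuples of polynomials carry nonnegative masses with sum $\mu$. For each $\sigma$, some tuples can be declared lost so that $\Gamma_\sigma$, applied componentwise, is injective on the others, and the mean lost mass is at most $t\eta\mu$.*

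*Proof.* Fix a component. List its distinct values so that their accumulated masses satisfy $\mu_1\ge\dots\ge\mu_J$, and put $\mu_{J+1}=0$. Declare a value lost if an earlier value has the same image. By (3), the mean number of lost values among the first $j$ is at most $\eta j$. Summation by parts bounds their mean mass by

$$\sum_j(\mu_j-\mu_{j+1})\,\eta j=\eta\mu .$$

Declare a tuple lost if any of its components is lost. The other tuples have distinct images, and summing over the components gives the bound. □

For the rest of this section, let $h=2^e$, $q=h^2$ and $F=\mathbb F_h$. Let $a$ be even, and put $\nu=a/2$ and $r=2g$. Taking $h$-th powers is additive and fixes $F$, so $\Gamma_\sigma$ is $F$-linear (compare [6]). In fixed bases it is a matrix $H_\sigma\in F^{r\times a}$.

A matrix $G$ also denotes the map $X\mapsto GX$, and we write $R_\tau(X)=XH_\tau^T$. These left and right multiplications commute. Let $K$ be a positive integer, put $t=a+2r+3$, and assume that

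$$5K\le h^g,\qquad \delta:=t\eta\le\frac1{400a}. \tag{6}$$

Apply Lemma 2.4 to the columns or the rows of matrices. By (5), every measure $z$ with at most $5K$ atoms satisfies

$$\|z\|\le2\,\mathbb E_\sigma\|(H_\sigma)_*z\|,\qquad \|z\|\le2\,\mathbb E_\tau\|(R_\tau)_*z\|. \tag{7}$$

The first inequality holds on $F^{a\times t'}$ and the second on $F^{t'\times a}$, for any $t'\le t$.

Let $G_{\sigma\sigma'}$ be $H_\sigma$ stacked above $H_{\sigma'}$, and let $\pi$ select the upper block of a stacked matrix. A *family of tables* consists of measures

$$U_\sigma\text{ on }F^{r\times a},\qquad U_{\sigma\sigma'}\text{ on }F^{2r\times a},\qquad W_\tau\text{ on }F^{a\times r}.$$

It is *$\rho$-consistent* if, for all seeds,

$$\|\pi_*U_{\sigma\sigma'}-U_\sigma\|\le\rho,\qquad \|(R_\tau)_*U_{\sigma\sigma'}-(G_{\sigma\sigma'})_*W_\tau\|\le\rho. \tag{8}$$

These conditions imply

$$\|(R_\tau)_*U_\sigma-(H_\sigma)_*W_\tau\|\le2\rho. \tag{9}$$

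The images of a single measure $z$ on $F^{a\times a}$ under $H_\sigma$, $G_{\sigma\sigma'}$ and $R_\tau$ form a $0$-consistent family. We shall prove a stable converse for sparse tables. Put

$$\Delta(z)=\mathbb E_\tau\|W_\tau-(R_\tau)_*z\|.$$

LEMMA 2.5. *Assume (6). Suppose that each table of a $\rho$-consistent family has at most $3K$ atoms, and let $M=\mathbb E_\tau\|W_\tau\|$. Then some measure $z$ on $F^{a\times a}$ with at most $3K$ atoms satisfies*

$$\Delta(z)\le28a(\delta M+\rho).$$

*Proof.* Write $\theta=\delta M+\rho$. By (7) and (8),

$$\|U_{\sigma\sigma'}\|\le2(M+\rho). \tag{10}$$

We first recover $W_\tau$ from $U_\sigma$. By Lemma 2.4, there are maps $\psi_{\sigma\tau}:F^{r\times r}\to F^{a\times r}$ such that $\psi_{\sigma\tau}(H_\sigma\xi)=\xi$ for all atoms $\xi$ of $W_\tau$, except for lost atoms of mean mass at most $\delta M$. Define

$$\xi_{\sigma\tau}(\alpha)=\psi_{\sigma\tau}(R_\tau\alpha),\qquad \alpha\in F^{r\times a}.$$

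From (4) and (9),

$$\mathbb E_{\sigma,\tau}\|W_\tau-(\xi_{\sigma\tau})_*U_\sigma\|\le2\theta. \tag{11}$$

Next we use the tables $U_{\sigma\sigma'}$ to relate the values $\xi_{\sigma\tau}(\alpha)$ for different $\tau$. For given $\sigma,\sigma',\tau$, let

$$\Omega=\{(C,C')\in F^{r\times r}\times F^{r\times r}:\ C'\ne H_{\sigma'}\psi_{\sigma\tau}(C)\}.$$

Only lost atoms of $W_\tau$ are mapped into $\Omega$ by $G_{\sigma\sigma'}$. By (8), the mean mass of $\Omega$ under $(R_\tau)_*U_{\sigma\sigma'}$ is therefore at most $\theta$. Apply (5) to the restriction of $U_{\sigma\sigma'}$ to $R_\tau^{-1}(\Omega)$. Together with Lemma 2.4 and (10), this shows that the pairs $(\alpha,\beta)$ with

$$R_\tau\beta\ne H_{\sigma'}\xi_{\sigma\tau}(\alpha) \tag{12}$$

have mean $U_{\sigma\sigma'}$-mass at most $\theta+4\delta(M+\rho)\le5\theta$.

For each $\sigma,\sigma',\alpha$, choose $\beta_{\sigma\sigma'}(\alpha)$ at random, with probabilities proportional to $|U_{\sigma\sigma'}(\alpha,\beta)|$. If all these numbers vanish, choose it arbitrarily. The choice does not depend on $\tau$. Call $\alpha$ *bad* for $(\sigma,\sigma',\tau)$ if (12) holds for the chosen $\beta$. Since

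$$|U_\sigma(\alpha)|\le\sum_\beta|U_{\sigma\sigma'}(\alpha,\beta)|+|(\pi_*U_{\sigma\sigma'}-U_\sigma)(\alpha)|,$$

the $U_\sigma$-mass of the bad points, averaged over the seeds and the random choices, is at most $5\theta+\rho\le6\theta$. Fix choices for which the average over the seeds is at most $6\theta$.

Finally we interpolate, as in the bivariate test of Arora and Safra [3]. For a nonzero vector $v\in F^a$, inequality (3) applied to $\{0,v\}$ gives $\Pr(H_\sigma v=0)\le2\delta$. Draw seeds $\sigma_1,\dots,\sigma_a$. As long as the common kernel of the preceding matrices is nonzero, the next matrix reduces its dimension with probability at least $1-2\delta$. Thus the common kernel of all $H_{\sigma_i}$ is zero with probability at least $1-2a\delta\ge1/2$.

On this event choose $L_i\in F^{a\times r}$ with $\sum_iL_iH_{\sigma_i}=I$. For a further independent seed $\sigma$, put

$$X(\alpha)=\sum_{i=1}^aL_i\,\beta_{\sigma\sigma_i}(\alpha),\qquad z=X_*U_\sigma .$$

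This measure has at most $3K$ atoms. If $\alpha$ is bad for none of the triples $(\sigma,\sigma_i,\tau)$, then

$$R_\tau X(\alpha)=\sum_iL_iH_{\sigma_i}\xi_{\sigma\tau}(\alpha)=\xi_{\sigma\tau}(\alpha).$$

By (4) and (11), the mean of $\Delta(z)$ conditional on the event is at most $2(2\theta+12a\theta)\le28a\theta$. Some choice of seeds therefore gives the required measure. □

Lemma 2.5 leaves an error proportional to $M$, which would be too large for our recursion. We remove it by repeated correction and truncation, a device also used in sparse recovery [5].

THEOREM 2.1. *Assume (6), and let $\rho>0$. Suppose that each table of a $\rho$-consistent family has at most $K$ atoms. Then there is a measure $z$ on $F^{a\times a}$ with at most $2K$ atoms such that $\Delta(z)\le400a\rho$.*

*Moreover, let $G\in F^{t'\times a}$ with $t'\le t$, and let $V$ be a measure on $F^{t'\times a}$ with at most $K$ atoms. If $\|(R_\tau)_*V-G_*W_\tau\|\le2\rho$ for all $\tau$, then*

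$$\|V-G_*z\|\le804a\rho. \tag{13}$$

*In particular, (13) holds for $V=U_\sigma$ and $G=H_\sigma$.*

*Proof.* Let $z$ be any measure with at most $2K$ atoms. Subtract its images from the tables. The resulting family is still $\rho$-consistent, and each of its tables has at most $3K$ atoms. Add to $z$ the measure which Lemma 2.5 provides for this family. We obtain $\tilde z$ with at most $5K$ atoms and

$$\Delta(\tilde z)\le28a(\delta\Delta(z)+\rho).$$

Let $z^+$ retain the $2K$ atoms of $\tilde z$ of largest absolute value, or all of them if there are fewer. We claim that $\Delta(z^+)\le7\Delta(\tilde z)$. Suppose that something is discarded, and let $\mu$ be the smallest retained absolute value. The discarded mass is at most $3K\mu$.

Let $j_\tau$ count the atoms of $\tilde z$ which share their image under $R_\tau$ with another atom. This is at most twice the number of lost atoms in Lemma 2.4. With unit masses, that lemma gives

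$$\mathbb E_\tau j_\tau\le10\delta K\le K/2.$$

The measure $(R_\tau)_*\tilde z$ has at least $2K-j_\tau$ atoms of absolute value at least $\mu$, whereas $W_\tau$ has at most $K$ atoms. Hence

$$\Delta(\tilde z)\ge\mathbb E_\tau(K-j_\tau)\mu\ge K\mu/2.$$

The discarded mass is thus at most $6\Delta(\tilde z)$, which proves the claim.

By (6), we now have $\Delta(z^+)\le\frac12\Delta(z)+196a\rho$. Starting from $z=0$, finitely many repetitions give $\Delta(z)\le400a\rho$.

For the last assertion, apply (7) to $V-G_*z$, which has at most $3K$ atoms. Since $G$ and $R_\tau$ commute,

$$\|V-G_*z\|\le2\big(2\rho+\Delta(z)\big)\le804a\rho .$$

The tables $U_\sigma$ qualify by (9). □

## 3. Reduction algorithm

A *network of width at most $S$* is a finite directed graph without loops, together with the following data. Each node $v$ has a label space $\mathbb F_2^{S_v}$, where $S_v\le S$. Each edge $u\to v$ carries an $\mathbb F_2$-linear map $\varphi$ between the two label spaces. A node with $S_v\ge3$ may also have a three-bit *pattern*, in which case labels beginning with that pattern are *forbidden*. The *size* of a network is its number of nodes plus its number of edges.

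A *labelling* assigns to each node a label $X_v$ that is not forbidden, with $X_v=\varphi(X_u)$ on every edge. A *$(K,\rho)$-solution* assigns to each node a measure $z_v$ on its label space such that:

* $z_v$ has at most $K$ atoms, and $|\sum_Xz_v(X)-1|\le\rho$;
* the forbidden labels at each node have mass at most $\rho$;
* $\|\varphi_*z_u-z_v\|\le\rho$ on every edge.

The following lemma shortens the labels. Its construction does not depend on $\mathbb K$.

LEMMA 3.1. *Let $\ell,S$ be positive integers with $5\log S\le\ell$ and $w:=S/\ell\ge2^{32}$. From a network $\mathcal N$ of width at most $S$, one can construct a network $\mathcal N'$ of width at most $\ell w^{7/8}$ with*

$$\operatorname{size}(\mathcal N')\le S^{33}\,2^{6\ell/\sqrt w}\operatorname{size}(\mathcal N), \tag{14}$$

*in time polynomial in the right-hand side, so that the following hold.*

*(a) If $\mathcal N$ has a labelling, then so does $\mathcal N'$.*

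*(b) If $5K\le2^\ell$, $\rho>0$ and $\mathcal N'$ has a $(K,\rho)$-solution, then $\mathcal N$ has a $(2K,S^4\rho)$-solution.*

*Proof.* In Section 2 take

$$e=\big\lceil\max\{5\log S,\ \ell/\sqrt w\}\big\rceil,\qquad g=\lceil\ell/e\rceil,$$

and let $a$ be the least positive even integer with $ea^2\ge S$. Then

$$e\le\ell\le eg\le2\ell,\qquad g\le\sqrt w+1,\qquad a\le w^{3/4}+2,\qquad ea^2\le9S. \tag{15}$$

Also $a,g\le S$, $t\le8S$ and $h\ge S^5$. Since $\eta=ag/(2h)$, we have $400a\delta\le1600S^4/h\le1$. Thus (6) holds whenever $5K\le2^\ell$.

*Step 1: making the edges elementary.* Extend all label spaces to $ea^2$ bits. Each edge map ignores the new input bits and sets the new output bits to zero.

Write $X[i]$ for the $i$-th bit of $X$. Call a map *elementary* if it has the form $X\mapsto X+X[i]\zeta$ for a fixed string $\zeta$. Adding one coordinate to another, setting a coordinate to zero, and the identity are all elementary. By Gauss–Jordan elimination, an invertible map on $\mathbb F_2^j$ is a product of at most $j^2$ elementary maps. Any linear map is a coordinate projection between two invertible maps, so it is a product of at most $3j^2$ elementary maps.

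We may therefore replace each edge by a path of at most $243S^2$ elementary edges. Call the result $\mathcal N_1$. A labelling of $\mathcal N$ extends to $\mathcal N_1$. Conversely, a $(2K,\rho_1)$-solution of $\mathcal N_1$ gives a $(2K,243S^2\rho_1)$-solution of $\mathcal N$, by adding the errors along each path and projecting away the new bits.

Identify the labels of $\mathcal N_1$ with matrices in $F^{a\times a}$, using an $\mathbb F_2$-basis of $F$.

*Step 2: constructing $\mathcal N'$.* For each node $u$ of $\mathcal N_1$, create one node for each of the tables $U^u_\sigma$, $U^u_{\sigma\sigma'}$ and $W^u_\tau$. Add edges $U^u_{\sigma\sigma'}\to U^u_\sigma$ with map $\pi$.

Let $V$ be a node with label space $F^{t'\times a}$, and let $G\in F^{t'\times a}$. To *tie $V$ to $u$ through $G$* means to add, for every $\tau$, a node with label space $F^{t'\times r}$ and two incoming edges. One comes from $V$ and has map $R_\tau$. The other comes from $W^u_\tau$ and has map $G$. Tie every $U^u_{\sigma\sigma'}$ to $u$ through $G_{\sigma\sigma'}$.

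A *probe* of $u$, for a seed $\sigma$ and at most three bit positions, is a new node tied to $u$ through the following matrix $G$. It consists of $H_\sigma$ and the unit rows which select the matrix rows containing those bits. Thus $H_\sigma X$ and the chosen bits of $X$ are $\mathbb F_2$-linear functions of $GX$. We add probes in two situations.

1. For an edge $u\to v$ with map $\varphi(X)=X+X[i]\zeta$, and for every $\sigma$, add a probe of $u$ for $\sigma$ and bit $i$. Join it to $U^v_\sigma$ by the linear map which computes $H_\sigma X+X[i]H_\sigma\zeta=H_\sigma\varphi(X)$ from $GX$.
2. For a node $u$ with a pattern, and for every $\sigma$, add a probe of $u$ for $\sigma$ and bits $1,2,3$. Join it to a new node by the map which computes $(X[1],X[2],X[3],H_\sigma X)$. Give the new node the pattern of $u$.

A labelling $(X_u)$ of $\mathcal N_1$ gives a labelling of $\mathcal N'$ by taking the indicated images of $X_u$. The two edges entering a node created by a tie agree, because $R_\tau(GX_u)=G(R_\tau X_u)$. This proves (a).

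*Step 3: width and size.* Every new label has at most $\max\{5gae,\,10g^2e\}$ bits. By (15), this is at most $11\ell w^{3/4}\le\ell w^{7/8}$.

Step 1 multiplies the size by at most $486S^2$. Step 2 multiplies it by at most $4q^3=4h^6$. Since $h\le2S^52^{\ell/\sqrt w}$ and $S\ge2^{32}$, we obtain (14). All maps are computed as matrices, without listing the labels, so the time bound holds.

*Step 4: proof of (b).* Take a $(K,\rho)$-solution of $\mathcal N'$. For each $u$, its tables form a $2\rho$-consistent family. Theorem 2.1 gives a measure $z_u$ with at most $2K$ atoms. Every $U^u_\sigma$, and the measure at every probe of $u$, is within $1608a\rho$ of the corresponding image of $z_u$. In particular,

$$\Big|\sum_Xz_u(X)-1\Big|\le(1608a+1)\rho .$$

For an edge $u\to v$ of $\mathcal N_1$, the probes of the first kind give

$$\|(H_\sigma)_*(\varphi_*z_u-z_v)\|\le(3216a+1)\rho\quad\text{for all }\sigma .$$

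The measure $\varphi_*z_u-z_v$ has at most $4K$ atoms. By (7), its norm is at most $7000a\rho$.

If $u$ has a pattern, let $z_u^0$ be the restriction of $z_u$ to the forbidden labels. The probes of the second kind give $\|(H_\sigma)_*z^0_u\|\le(1608a+2)\rho$ for all $\sigma$. By (7), $\|z_u^0\|\le7000a\rho$.

Thus $(z_u)$ is a $(2K,7000a\rho)$-solution of $\mathcal N_1$. Since $243S^2\cdot7000a\le S^4$, Step 1 completes the proof. □

We reduce from 3SAT, with three distinct variables in each clause. Fix $\varepsilon\in(0,1/2)$, and choose a positive $\gamma\le\varepsilon/5$ such that $1/\gamma$ is an integer. Let $N$ be an upper bound on the numbers of variables and clauses. We may increase $N$, so we assume it is sufficiently large in terms of $\gamma$.

ALGORITHM I

1. Put $\ell=\lceil300\gamma^{-1}\log N\rceil$, $w_*=\max\{2^{32},64\gamma^{-2}\}$ and $S=N$.
2. Create a root whose labels are the assignments in $\mathbb F_2^N$. For each clause, create a node with the same label space and an edge from the root. The edge map is a permutation moving the variables of the clause to the first three positions. The pattern of the node is the one that falsifies the clause.
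3. While $w=S/\ell\ge w_*$, apply Lemma 3.1 and replace $S$ by $\lfloor\ell w^{7/8}\rfloor$.
4. Take new maps $\Gamma_\sigma$ from Lemma 2.2, with $\nu=S$, $g=1/\gamma$, $h=2^{\lceil\gamma\ell\rceil}$, and $q$ the least power of two with $q\ge4Sgh$. Regard labels as polynomials with coefficients in $\{0,1\}$.
5. Introduce an unknown $z_v(X)$ for every node $v$ and every label $X$ that is not forbidden there. Output the system $Bz=d$ consisting of

$$\sum_Xz_v(X)=1\quad\text{for every node }v, \tag{16}$$

$$(\Gamma_\sigma)_*(\varphi_*z_u-z_v)=0\quad\text{for every edge }u\to v\text{ and every }\sigma. \tag{17}$$

Each identity in (17) is written as $q^g$ scalar equations.

THEOREM 3.1. *For fixed $\varepsilon\in(0,1/2)$, Algorithm I runs in deterministic polynomial time. Let $n$ be the number of equations it produces and $\kappa$ the number of nodes of the final network. Then $\kappa\le n^\varepsilon$, the entries of $B$ and $d$ lie in $\{0,\pm1\}$, and each column of $B$ has at most $n^\varepsilon$ nonzero entries. Furthermore:*

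*(a) If the formula is satisfiable, then $Bz=d$ has a zero-one solution with exactly $\kappa$ ones.*

*(b) If it is unsatisfiable, then over any field with an absolute value, every $z$ with at most $n^{1-\varepsilon}$ nonzero entries satisfies $\|Bz-d\|_1>n^{-\varepsilon}$.*

*Proof.* Let $S_i=\ell w_i$, $0\le i<L$, be the values used in Step 3. They decrease from $N$, so $5\log S_i\le\ell$. Since $\log w_i\le(7/8)^i\log N$, we have $L=O(\log\log N)$ and

$$\prod_iS_i\le\ell^LN^8\le N^9. \tag{18}$$

Also $w_{i+1}\le w_i/16$ and $w_i\ge w_*$, so

$$\sum_i\frac6{\sqrt{w_i}}\le\frac8{\sqrt{w_*}}\le\gamma .$$

By (14), the size of the final network is at most

$$3N\cdot N^{297}\cdot2^{\gamma\ell}\le2^{2\gamma\ell}. \tag{19}$$

Its width is less than $w_*\ell=O(\log N)$. In Step 4 we have $h^g\ge2^\ell$ and $q=2^{(\gamma+o(1))\ell}$. Each edge contributes $q^{g+1}$ equations, and there is at least one edge. Hence

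$$2^\ell\le n\le2^{(1+4\gamma)\ell}. \tag{20}$$

The number of unknowns is at most $2^{(2\gamma+w_*)\ell}$. All these quantities are polynomial in $N$, and so is the running time.

There are no loops, so all entries lie in $\{0,\pm1\}$. A column has one nonzero entry from (16) and $q$ from each incident edge. Their number, like $\kappa$, is at most $2^{4\gamma\ell}\le n^\varepsilon$.

A satisfying assignment gives a labelling of the initial network, and hence of the final one. The unit measures at its labels prove (a).

For (b), put $K=\lfloor2^{(1-\gamma)\ell}\rfloor$ and $\rho=2^{-\gamma\ell}\le N^{-300}$. Suppose that $z$ has at most $n^{1-\varepsilon}$ nonzero entries and $\|Bz-d\|_1\le n^{-\varepsilon}$. By (20), it has at most $K$ nonzero entries and its residual is at most $\rho$.

For each edge, the measure $\varphi_*z_u-z_v$ has at most $K$ atoms. Since $\eta\le1/4$ in Step 4, Lemma 2.4 and (5) give

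$$\rho\ge\sum_\sigma\|(\Gamma_\sigma)_*(\varphi_*z_u-z_v)\|\ge\frac q2\|\varphi_*z_u-z_v\|\ge\|\varphi_*z_u-z_v\|.$$

Thus $z$ is a $(K,\rho)$-solution of the final network.

For large $N$ we have $5\cdot2^LK\le2^\ell$, so Lemma 3.1(b) can be applied $L$ times. By (18), the initial network has a $(2^LK,\rho_0)$-solution with $\rho_0=N^{36}\rho\le N^{-264}$.

Under the measure at the root, the assignments falsifying any one clause have mass at most $2\rho_0$. Every assignment falsifies some clause, so the total mass is at most $2N\rho_0$. It is also at least $1-\rho_0$. This gives $1\le(2N+1)N^{-264}$, a contradiction. □

Since $\varepsilon$ is arbitrary, approximating the least number of nonzero entries in a solution of $n$ equations within $n^{1-\varepsilon}$ is NP-hard over every field. The same holds for nonnegative real solutions, because the solution in (a) is nonnegative.

We shall also use the sum of the equations (16), which is

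$$\mathbf 1^Tz=\kappa. \tag{21}$$

## 4. Hardness of the parametrized dual

To reach the exact value $k^*=n$, we compress the equations once more. The next lemma is an integer form of a rank-preserving map used by Forbes and Shpilka [8].

LEMMA 4.1. *Let $n\le n_1$, let $\omega=n_1^{3n}+1$, and let $T$ be the $n\times n_1$ matrix with entries $\omega^{ij}$, $1\le i\le n$, $1\le j\le n_1$. If $C$ is an integer $n_1\times t$ matrix of rank $t\le n$, with entries of absolute value at most $n_1$, then $TC$ has rank $t$.*

*Proof.* First treat $\omega$ as a variable, and expand the determinant of the first $t$ rows of $TC$ by the Cauchy–Binet formula. The minor of $T$ on columns $j_1<\dots<j_t$ is a monic polynomial of degree $\sum_iij_i$, by the rearrangement inequality.

Let $j_1^*<\dots<j_t^*$ index those rows of $C$ which are not in the span of the later rows. For each $j$, the number of these indices that are at least $j$ equals the rank of rows $j,\dots,n_1$. Hence any $t$ independent rows $j_1<\dots<j_t$ satisfy $j_i\le j_i^*$ for all $i$. Exactly one nonzero term of the expansion therefore has maximal degree, and the determinant is a nonzero integer polynomial.

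The absolute values of its coefficients sum to at most $\binom{n_1}t(t!)^2n_1^t\le n_1^{3n}$. Its leading term dominates at $\omega=n_1^{3n}+1$, so it does not vanish there. □

THEOREM 4.1. *Fix $\varepsilon\in(0,1/2)$. Consider instances of problem (P) which satisfy Assumption 1 and have $m=1$, $Q=I$ and $x^*=0$.*

*(a) It is NP-hard to distinguish $k^*\le n^\varepsilon$ from $k^*=n$. This holds for finite $Y$, and also for $Y=[0,1]$ with polynomial data whose degree is part of the input.*

*(b) For finite $Y$, with $b=0$ and all entries of $A$ and $p$ in $\{0,\pm1\}$, it is NP-hard to distinguish $k^*\le n^\varepsilon$ from $k^*>n^{1-\varepsilon}$.*

*Proof.* For (a), apply Theorem 3.1 with $\varepsilon/2$ and append the redundant equation (21) as the last row. Denote the resulting system again by $Bz=d$, and its number of rows by $n_1$. Its entries have absolute value at most $n_1$. Put $n=\lceil\sqrt{n_1}\rceil$. For large $n_1$,

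$$\kappa\le n^\varepsilon,\qquad n-1\le(n_1-1)^{1-\varepsilon/2}.$$

Let $c_j$ be the columns of $TB$, and let $c=Td$. Since the last row of $B$ consists of ones, the first coordinate of each $c_j$ is at least $\omega^{n_1}-\sum_{i<n_1}\omega^i>0$. Thus $\bar x=(-1,0,\dots,0)^T$ satisfies $c_j^T\bar x<0$ for all $j$. All numbers have polynomially many digits.

If the formula is satisfiable, then $c$ is the sum of $\kappa$ of the $c_j$.

If it is unsatisfiable, then $d$ lies outside the span of any $n-1$ or fewer columns of $B$. Apply Lemma 4.1 to $d$ together with a maximal independent subset of those columns. It follows that $c$ lies outside the span of any $n-1$ or fewer of the $c_j$.

Now test by linear programming whether $c\in\operatorname{cone}\{c_j\}$. If so, output the desired instance from Lemma 2.3. It has $k^*\le n^\varepsilon$ in the satisfiable case and, by Lemma 2.1, $k^*=n$ in the other case. If not, the formula is unsatisfiable. Then apply Lemma 2.3 to the $n$ unit vectors and $c=\mathbf 1$, which gives $k^*=n$.

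For (b), use the system of Theorem 3.1 directly, taking its columns as the $c_j$ and $c=d$. A suitable $\bar x$ has entries $-1$ at the rows (16) and zeros elsewhere. The same linear programming test completes the reduction. □

Consequently, the complexity of solving the parametrized dual changes between $k=n-1$ and $k=n$.

COROLLARY 4.1. *Let $Y$ be finite and let Assumption 1 hold. A global solution of $(P'_n)$ can be computed in polynomial time. For any fixed $\varepsilon\in(0,1/2)$, unless P = NP, no polynomial algorithm computes a global solution of $(P'_{n-1})$ on all instances with $k^*\le n^\varepsilon$.*

*Proof.* Problem (P) is a finite convex quadratic program, so $x^*$ is computable in polynomial time [12]. Its multipliers are the nonnegative solutions of $n$ linear equations in the weights of the active constraints. A basic feasible solution uses at most $n$ index points and has zero gap.

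Suppose that an algorithm of the second kind exists. Run it on the finite instance from Theorem 4.1(a), stopping when its time bound is exceeded. Accept if its output is a feasible point of $(P'_{n-1})$ with value zero. This happens exactly when the formula is satisfiable. □

We finally allow a positive gap. Call an instance *normalized* if Assumption 1 holds, $Y$ is finite, and

$$m=1,\quad Q=I,\quad b=0,\quad \|A(y)\|_2\le1\ \ (y\in Y),\quad -p\in\operatorname{conv}\{A(y)^T:y\in Y\}.$$

Then $x^*=0$, and the gap of a feasible point of (2) is $\frac12\|x\|_2^2$. Part (a) below is the greedy form of Maurey's bound [17], included for comparison.

THEOREM 4.2. *(a) For a normalized instance and any $k\ge1$, a feasible point of $(P'_k)$ with gap at most $1/(2k)$ can be found in time polynomial in $k$ and the input length.*

*(b) Fix $\varepsilon\in(0,1/2)$. Unless P = NP, no algorithm with such a running time attains a gap of at most $k^{-1-\varepsilon}$ for all normalized instances and all $k$ with $k^*\le k^\varepsilon$.*

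*Proof.* (a) Put $c=-p$. Choose a probability distribution on $Y$ under which $A(y)^T$ has mean $c$. For any vector $v$, the mean of $\|v+A(y)^T-c\|_2^2$ is at most $\|v\|_2^2+1$. Successive minimization over $y$ therefore gives points $y_1,\dots,y_k$ with

$$\Big\|\sum_{i=1}^k(A(y_i)^T-c)\Big\|_2^2\le k .$$

Take $\lambda_i=1/k$.

(b) By decreasing $\varepsilon$, we may assume that it is rational. Apply Theorem 3.1 with $\varepsilon'=\varepsilon/10$. Let $D\le n^{\varepsilon'}$ be the largest number of nonzero entries in a column of $B$. Take the vectors $A(y)^T$ to be the columns of $B/D$, and put

$$Q=I,\qquad b=0,\qquad p=-\frac d{D\kappa},\qquad k=\lfloor n^{1-\varepsilon'}\rfloor .$$

Assumption 1 follows from (21), as before. If the formula is satisfiable, then $-p$ is the average of $\kappa$ of these vectors. The instance is then normalized, and $k^*\le\kappa\le k^\varepsilon$ for large $n$.

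Suppose that the formula is unsatisfiable. Every feasible point of $(P'_k)$ has $x=(d-Bz)/(D\kappa)$ for some $z$ with at most $k$ nonzero entries. By Theorem 3.1(b) and the Cauchy–Schwarz inequality, its value satisfies

$$\frac12\|x\|_2^2\ \ge\ \frac{\|Bz-d\|_1^2}{2nD^2\kappa^2}\ >\ \frac12n^{-1-6\varepsilon'}\ >\ k^{-1-\varepsilon}.$$

The last inequality holds for large $n$, since $(1-\varepsilon')(1+10\varepsilon')\ge1+8\varepsilon'$. Running the supposed algorithm within its time bound, and checking the feasibility and value of its output, would therefore decide 3SAT. □

## 5. Comments

Two general bounds govern the size of a parametrized dual: $n$ points give an exact solution, and $k$ points give a gap of order $1/k$ for normalized data. We have shown that, unless P = NP, a polynomial algorithm can neither save one point in the first bound nor improve the exponent in the second. This remains true on problems whose minimum parametrization number is very small.

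The difficulty lies in finding few index points. The primal solution in Theorem 4.1 is known in advance, and our results do not conflict with the convergence of the adaptive algorithm in [13]. The hard instances have many active constraints. Some degeneracy is necessary, because linearly independent active gradients make the multiplier unique.

The approximation factors are measured in the number $n$ of decision variables. The number of constraints, or the degree of the polynomial data, is a power of $n$ whose exponent depends on $\varepsilon$ and is very large. We have not determined the best factor in terms of these other parameters. Our results also leave open the complexity of $k^*$ for particular function systems, such as the Gaussian translates in the first example of [13].

## References

[1] Amaldi, E. and Kann, V. (1998), On the Approximability of Minimizing Nonzero Variables or Unsatisfied Relations in Linear Systems, *Theoretical Computer Science* 209, 237–260.

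[2] Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997), The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations, *Journal of Computer and System Sciences* 54, 317–331.

[3] Arora, S. and Safra, S. (1998), Probabilistic Checking of Proofs: A New Characterization of NP, *Journal of the ACM* 45, 70–122.

[4] Berinde, R., Gilbert, A.C., Indyk, P., Karloff, H. and Strauss, M.J. (2008), Combining Geometry and Combinatorics: A Unified Approach to Sparse Signal Recovery, *Proc. 46th Allerton Conference*.

[5] Berinde, R., Indyk, P. and Ružić, M. (2008), Practical Near-optimal Sparse Recovery in the L1 Norm, *Proc. 46th Allerton Conference*.

[6] Cheraghchi, M. (2010), *Applications of Derandomization Theory in Coding*, Ph.D. thesis, EPFL.

[7] Dinur, I., Kindler, G., Raz, R. and Safra, S. (2003), Approximating CVP to Within Almost-polynomial Factors is NP-hard, *Combinatorica* 23, 205–243.

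[8] Forbes, M.A. and Shpilka, A. (2012), On Identity Testing of Tensors, Low-rank Recovery and Compressed Sensing, *Proc. 44th ACM Symposium on Theory of Computing*.

[9] Foster, D., Karloff, H. and Thaler, J. (2015), Variable Selection is Hard, *Proc. 28th Conference on Learning Theory*.

[10] Guruswami, V., Umans, C. and Vadhan, S. (2009), Unbalanced Expanders and Randomness Extractors from Parvaresh–Vardy Codes, *Journal of the ACM* 56(4), Article 20.

[11] Ito, S., Liu, Y. and Teo, K.L. (2000), A Dual Parametrization Method for Convex Semi-infinite Programming, *Annals of Operations Research* 98, 189–213.

[12] Kozlov, M.K., Tarasov, S.P. and Khachiyan, L.G. (1979), Polynomial Solvability of Convex Quadratic Programming, *Soviet Mathematics Doklady* 20, 1108–1111.

[13] Liu, Y. and Teo, K.L. (2002), An Adaptive Dual Parametrization Algorithm for Quadratic Semi-infinite Programming Problems, *Journal of Global Optimization* 24, 205–217.

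[14] Liu, Y., Teo, K.L. and Ito, S. (1999), A Dual Parametrization Approach to Linear-quadratic Semi-infinite Programming Problems, *Optimization Methods and Software* 10, 471–491.

[15] Mirrokni, V., Paes Leme, R., Vladu, A. and Wong, S.C. (2017), Tight Bounds for Approximate Carathéodory and Beyond, *Proc. 34th International Conference on Machine Learning*.

[16] Natarajan, B.K. (1995), Sparse Approximate Solutions to Linear Systems, *SIAM Journal on Computing* 24, 227–234.

[17] Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exposé 5.

[18] Shoup, V. (1990), New Algorithms for Finding Irreducible Polynomials over Finite Fields, *Mathematics of Computation* 54, 435–447.
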